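# A Smooth, Universal Kernel with Exact Linear-Time Regression in any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary tree kernels permit exact Gaussian process regression in linear time, but their sample paths jump at every cell boundary. Are the jumps the price of the speed? We show that they are not. For every dimension $d\ge2$ and every finite order of smoothness, we construct an explicit universal kernel on $[0,1]^d$ whose sample paths have that smoothness and whose posterior mean attains the minimax rate. After one random translation of the inputs, its predictive means, predictive variances and marginal likelihood can be computed exactly in expected linear time, for every data set. In the simplest version, the time is a constant times the number of input bits, with a constant independent of $d$. We also find what the price really is. If a kernel has smoothness $\alpha$ and is as far from singular as a Matérn kernel of smoothness $\beta>\alpha$, then the least possible rank of a tree representation of its $n\times n$ matrices has order $n^{(d-1)/(d-1+\beta/\alpha)}$, and our kernel attains it. Finally, if one asks only for smoothness and universality, a single kernel, with no randomness, has ranks that grow arbitrarily slowly on all data sets. Bounded rank is impossible.

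**Keywords:** Gaussian processes, universal kernels, binary tree kernels, hierarchical matrices, lower bounds

## 1 Introduction

One would like three things from a Gaussian process (GP) prior. It should be able to learn any continuous function. Its sample paths should be continuous, and preferably differentiable. And inference should be exact and take linear time. On the real line, state space models give all three. In two or more dimensions, the familiar choices give two: Matérn kernels lack fast exact inference, finite-dimensional kernels are not universal, and kernels built on a partition are discontinuous.

Cohen and Osborne (n.d.) make the last option considerably more useful. They multiply the binary tree kernel of Cohen et al. (2022) by any finite-dimensional kernel, and they invert the resulting *tree matrices* in linear time. Their posterior mean can be smooth inside each cell of the tree, but it still jumps between cells. The obvious repair is to let neighbouring cells overlap. That couples the cells into a grid, and nested dissection on a grid of $n$ cells takes order $n^{3-3/d}$ operations (Lipton et al., 1979).

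We show that all three properties can be had together. We let cells of side $h$ overlap in layers of width about $h^\kappa$, where $\kappa>1$. At coarse levels, many data points fall in the layers, but there are few cells to couple. At fine levels there are many cells, but after a random translation few points fall in the layers. When $\kappa>2(d-1)$, the expected cost of treating every coupling exactly is linear. The layers are nevertheless wide enough to give any prescribed smoothness, and the kernel can be made to dominate a Matérn kernel while keeping that kernel's optimal regression rate. This is Theorem 5. To our knowledge, it gives the first continuous universal GP in two or more dimensions for which exact inference provably takes linear time with no assumption on the data.

Theorem 14 shows that no kernel has a better trade-off between smoothness, nondegeneracy and the rank of its tree matrices. Theorem 15 settles what is possible for a fixed kernel when quantitative nondegeneracy is not required.

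## 2 Preliminaries

Throughout, $d\ge2$, and distances are in the maximum norm. Let $F$ be a centred GP on $[0,1]^d$ with kernel $k$. We observe targets $y$ at $n$ training locations $X$, with modelled noise variance $\lambda>0$. By *exact regression* we mean computing the log marginal likelihood of $y$, together with

$$\mu(x)=K_{xX}(K_{XX}+\lambda I)^{-1}y,\qquad \Sigma(x)=k(x,x)-K_{xX}(K_{XX}+\lambda I)^{-1}K_{Xx}+\lambda$$

at each of $m$ test locations. Let $N=n+m$.

As in Cohen and Osborne (n.d.), locations are bit strings and arithmetic operations have unit cost. When we discuss running time, each coordinate lies in $2^{-b}\mathbb Z\cap[0,1)$ for some $b\ge1$. A location then has $q=db$ bits, and reading the locations takes time $Nq$.

We write $\|\cdot\|_k$ for the norm in the reproducing kernel Hilbert space (RKHS). We use two facts from Aronszajn (1950). If $k(x,x')=\sum_i g_i(x)g_i(x')$, then $\|\sum_i a_ig_i\|_k^2\le\sum_i a_i^2$. And if $\|f\|_k^2\le C\|f\|_{k'}^2$ throughout the RKHS of $k'$, then $Ck-k'$ is positive semi-definite.

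For $t>0$, the Hölder class of order $t$ consists of the functions whose derivatives up to order $\lceil t\rceil-1$ are bounded, with those of top order Hölder continuous of exponent $t-\lceil t\rceil+1$. The letters $c$ and $C$ denote positive constants that never depend on the locations, their number, their precision, or the translation introduced below.

## 3 What should we ask of a kernel?

A continuous kernel is *universal* if its RKHS is dense in $C([0,1]^d)$. Its matrices on distinct points are then nonsingular (Steinwart, 2001). We also need quantitative forms of continuity and nonsingularity.

**Definition 1 (Regularity)** *A kernel is $\alpha$-regular if $e^\top K_{YY}e\le C\delta^{2\alpha}\|e\|_1^2$ whenever $Y$ is a finite set of diameter at most $\delta$ and $\sum_{x\in Y}e_xP(x)=0$ for all polynomials $P$ of degree at most $\lfloor\alpha\rfloor$.*

This is Hölder–Zygmund smoothness in mean square. For $\alpha<1$, it says that $\operatorname{Var}(F(x)-F(x'))\le C|x-x'|^{2\alpha}$.

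**Definition 2 (Nondegeneracy)** *A kernel is $\beta$-nondegenerate if $K_{YY}\succeq ch^{2\beta}I$ whenever $h\le1$ and the points of $Y$ are at least $h$ apart.*

The Matérn kernel $M_\beta$ of smoothness $\beta$ has the Sobolev space $H^{\beta+d/2}$ as its RKHS, and it is $\beta$-nondegenerate (Wendland, 2005, Chapters 10 and 12). So is every kernel that *dominates* it, meaning that $k-cM_\beta$ is positive semi-definite for some $c>0$.

**Definition 3 (Tree Rank)** *Place the points of a finite set $X$ on the leaves of a binary tree, one per leaf, and let $X_v$ be the set of points below node $v$. The tree rank of $K_{XX}$ is the minimum over such trees of $\max_v\operatorname{rank}K_{X_v,X\setminus X_v}$.*

This is the rank-width of Oum and Seymour (2006), taken over the reals. A tree matrix built from $z\times z$ blocks, plus any diagonal matrix, has tree rank at most $z$. So a lower bound on tree rank applies to every tree matrix representation, however the tree is chosen.

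## 4 Related Work

In one dimension, half-integer Matérn kernels admit exact linear-time regression after sorting, by Kalman filtering (Hartikainen and Särkkä, 2010) or kernel packets (Chen et al., 2022). In higher fixed dimension, Schäfer et al. (2021) give approximate factorizations in near-linear time for evenly spread points.

The closest exact methods are the binary tree kernels, the multi-resolution approximation of Katzfuss (2017), and the recursively low-rank covariances of Chen and Stein (2023). In general, all are discontinuous across the boundaries of their partitions. There have been several attempts to remove this defect. Irving et al. (1997) use overlapping trees on a pixel grid. Patchwork kriging (Park and Apley, 2018) enforces continuity at finitely many boundary points. Katzfuss and Gong (2020) replace blocks by tapers, which restores continuity but requires a general sparse Cholesky factorization. Cao et al. (2026) use an adaptive multi-resolution basis with compact supports, and report exact log-linear inference by sparse Cholesky methods. Our kernel is fixed before the data are seen, and our bound holds for every set of locations.

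Several of our tools are old. Filtering on trees is due to Chou et al. (1994), and Luettgen et al. (1993) carry boundary variables in the state of a tree model. Shifting a grid so that its boundaries miss most of the input goes back to Hochbaum and Maass (1985) and Arora (1998), and shifted grids appear in the random binning features of Rahimi and Recht (2007). Linero and Yang (2018) use soft splits to make tree priors smooth. Section 9 is inspired by the layered wheels of Sintiari and Trotignon (2021).

## 5 Blended Binary Tree Kernel

Fix $0<\alpha<\beta$, an integer $p\ge0$, and a power of two $\eta\le1/4$. Put

$$\kappa=\beta/\alpha,\qquad r=\lfloor\alpha\rfloor+1,\qquad z=\binom{p+d}{d},\qquad \delta_j=\eta\,2^{-\lceil\kappa j\rceil}.$$

Let $\theta$ be $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, with $\theta(t)$ proportional to $\int_{-1}^t(1-u^2)^r\,du$ in between. It is $r$ times continuously differentiable, and $\theta(0)=1/2$.

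For $j\ge0$, let $\mathcal D_j$ be the set of half-open dyadic cubes of side $2^{-j}$ in $\mathbb R^d$. For $Q=\prod_l[a_l,a_l+2^{-j})$, with centre $c_Q$, define

$$\psi_Q(x)=\prod_{l=1}^d\left[\theta\Big(\frac{x_l-a_l}{\delta_{j+1}}\Big)-\theta\Big(\frac{x_l-a_l-2^{-j}}{\delta_{j+1}}\Big)\right],\qquad \phi_Q(x)=\big((2^j(x-c_Q))^\nu\big)_{|\nu|\le p}\in\mathbb R^z.$$

Thus $\psi_Q$ is a smoothed indicator of $Q$, positive on $Q$, and $\phi_Q$ lists the local monomials. Set $\mathcal D_{-1}=\{\mathbb R^d\}$ and $\psi_{\mathbb R^d}=1$. A *piece* of level $j\ge 0$ is a pair $\pi=(Q,Q')\in\mathcal D_j\times\mathcal D_{j-1}$ for which $\psi_\pi=\psi_Q\psi_{Q'}$ is not identically zero.

**Definition 4 (Blended Binary Tree Kernel)** *Let $k=\sum_{j\ge0}k_j$, where*

$$k_j(x,x')=4^{-\beta j}\sum_{\pi=(Q,Q')\text{ of level }j}\psi_\pi(x)\,\psi_\pi(x')\,\phi_Q(x)^\top\phi_Q(x').$$

*For a shift $s\in[0,1)^d$, let $k^s(x,x')=k(x+s,x'+s)$ on $[0,1]^d$.*

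With $p=0$ and sharp indicators, this would be a binary tree kernel. The factor $\psi_{Q'}$ lets each level correct the transitions of the level above it. The corresponding process is

$$F=\sum_\pi\psi_\pi\,\xi_\pi^\top\phi_Q,\qquad \xi_\pi\sim\mathcal N(0,4^{-\beta j}I_z)\text{ independently}.\tag{1}$$

A *random shift* is uniform on $2^{-b}(\mathbb Z+\tfrac12)^d\cap[0,1)^d$, so it uses $q$ random bits.

**Theorem 5 (Smooth Linear-Time Regression)**

*(a) For every $s$, the kernel $k^s$ is universal, $\alpha$-regular and $\beta$-nondegenerate. Its sample paths are almost surely Hölder of every order below $\alpha$. If $p+1>\beta+d/2$, it dominates $M_\beta$.*

*(b) Let $f$ be Hölder of order $t\le\min(\beta,p+1)$. Let $y_i=f(x_i)+\varepsilon_i$, where, given the locations, the errors are independent and centred with uniformly bounded variance. Fix $\lambda_0>0$ and use $\lambda=\lambda_0n^{-2(\beta-t)/(2t+d)}$. For every $s$ and all training locations,*

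$$\mathbb E\,\frac1n\sum_{i=1}^n(\mu(x_i)-f(x_i))^2\le Cn^{-2t/(2t+d)}.$$

*If $t=\beta$, so that the model does not depend on $n$, the same bound holds for $\mathbb E(\mu(x)-f(x))^2$ when $x,x_1,\dots,x_n$ are i.i.d. from any distribution.*

*(c) Suppose $\beta>2(d-1)\alpha$ and $\eta\le\eta_0(d,\alpha,\beta)$. For any training and test locations, exact regression with a random shift takes expected time $O(Nqz^3)$ and expected space $O(Nqz^2)$. The implied constants are absolute.*

Two choices of parameters are worth noting. With $p=0$, any $\alpha\ge1$ and $\beta=2d\alpha$, we get a universal GP that is as smooth as we like, is minimax optimal for Lipschitz functions, and costs $O(Nq)$. With any $\beta$, $p+1>\beta+d/2$ and $\alpha<\beta/(2d-2)$, we get a continuous linear-time GP that dominates $M_\beta$ and has the same optimal rate (Stone, 1982; van der Vaart and van Zanten, 2011).

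We will use two consequences of the definitions.

- **(F1)** At each level, the $\psi_\pi$ are nonnegative and sum to 1, as do the $\psi_Q$. At most $4^d$ of the $\psi_\pi$ are nonzero at any point. In every piece the closures of $Q$ and $Q'$ meet, so each $Q$ is the first cube of at most $2^d$ pieces.
- **(F2)** At level $j$, $\psi_\pi$ vanishes at distance $2^{-j}/4$ or more from $Q$. For $0\le l\le r$, the derivatives of order $l$ of $\psi_\pi\phi_Q$ are bounded by $C2^{\kappa jl}$. In particular, $k_j(x,x)\le C4^{-\beta j}$.

## 6 Smoothness and Expressiveness

We now prove parts (a) and (b). It is convenient to study $k$ on $\Omega=s+[0,1]^d$.

**Proposition 6 (Smoothness)** *The kernel is continuous, $\alpha$-regular and $\beta$-nondegenerate, and its sample paths are almost surely Hölder of every order $a<\alpha$.*

**Proof** By (F2), the series for $k$ converges uniformly, so $k$ is continuous.

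Take $Y$, $\delta$ and $e$ as in Definition 1. Level $j$ always contributes at most $C4^{-\beta j}\|e\|_1^2$ to $e^\top K_{YY}e$. If $\delta\le2^{-\kappa j}$, then boundedly many pieces of level $j$ are nonzero on $Y$. Since $e$ annihilates their Taylor polynomials of degree $r-1$, (F2) improves the bound by a factor $(\delta2^{\kappa j})^{2r}$. As $\kappa r>\beta$,

$$e^\top K_{YY}e\le C\|e\|_1^2\sum_j4^{-\beta j}\min(1,\delta2^{\kappa j})^{2r}\le C\delta^{2\alpha}\|e\|_1^2.$$

Now let the points of $Y$ be at least $h$ apart, and choose $j$ with $h/4<2^{-j}\le h/2$. No piece of level $j$ is nonzero at two of them, so the matrix of $k_j$ is diagonal. Its diagonal entries are at least $4^{-\beta j}\sum_\pi\psi_\pi^2\ge4^{-\beta j}4^{-d}$, by (F1). This gives nondegeneracy.

Finally, $O(2^{jd})$ pieces of level $j$ are nonzero on $\Omega$. By Gaussian tail bounds and the Borel–Cantelli lemma, their largest coefficient is almost surely $O(\sqrt{j+1}\,2^{-\beta j})$. By (F1) and (F2), level $j$ of Equation 1 then has Hölder norm of order $a$ at most $O(\sqrt{j+1}\,2^{(\kappa a-\beta)j})$, which is summable. ■

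The next lemma shows that thin transitions cost nothing in RKHS norm.

**Lemma 7 (Telescoping)** *Assign a polynomial $P_Q$ of degree at most $p$ to each cube, with $P_{\mathbb R^d}=0$, and let $g_J=\sum_{Q\in\mathcal D_J}\psi_QP_Q$. Then, on $\Omega$,*

$$\|g_J\|_k^2\le C\sum_{j=0}^J4^{\beta j}\sum_{(Q,Q')}\|P_Q-P_{Q'}\|_{L^\infty(Q)}^2,$$

*where the inner sum is over the pieces of level $j$ that do not vanish on $\Omega$.*

**Proof** By (F1), $g_j-g_{j-1}=\sum_\pi\psi_\pi(P_Q-P_{Q'})$, summed over the pieces of level $j$, and $g_{-1}=0$. Write $P_Q-P_{Q'}=a_\pi^\top\phi_Q$. By scaling, $|a_\pi|\le C\|P_Q-P_{Q'}\|_{L^\infty(Q)}$. Sum over $j$ and apply the first RKHS fact of Section 2. ■

**Proposition 8 (Expressiveness)** *The kernel is universal. If $p+1>\beta+d/2$, it dominates $M_\beta$.*

**Proof** For continuous $f$ on $\mathbb R^d$, take $P_Q=f(c_Q)$. Then $g_J$ is in the RKHS and converges to $f$ uniformly on $\Omega$.

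Now let $\sigma=\beta+d/2<p+1$ and $f\in H^\sigma(\mathbb R^d)$. Write $3Q$ for the cube concentric with $Q$ and three times as wide. Let $P_Q$ be the best polynomial approximation to $f$ in $L^2(3Q)$, and let $E_Q$ be its error. For a piece of level $j\ge1$ we have $Q\subset3Q\cap3Q'$, so

$$\|P_Q-P_{Q'}\|_{L^\infty(Q)}^2\le C2^{jd}(E_Q^2+E_{Q'}^2).$$

At level 0, the left side is at most $C\|f\|_{L^2(3Q)}^2$.

Split $f$ at frequency $2^j$. Bound the errors of the high-frequency part by its $L^2$ norm, and those of the low-frequency part by the Poincaré inequality of order $p+1$. This gives

$$\sum_{Q\in\mathcal D_j}E_Q^2\le C\int\min(1,2^{-j}|\omega|)^{2p+2}\,|\hat f(\omega)|^2\,d\omega.$$

Multiply by $4^{\beta j}2^{jd}=4^{\sigma j}$ and sum over $j$. Each cube occurs in boundedly many pieces and $\sigma<p+1$, so Lemma 7 yields $\|g_J\|_k\le C\|f\|_{H^\sigma}$ for all $J$. Since $f$ is continuous, $g_J\to f$ pointwise. Taking a weak limit gives $\|f\|_k\le C\|f\|_{H^\sigma}$, and the second RKHS fact gives domination. ■

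**Proposition 9 (Rates)** *Theorem 5(b) holds.*

**Proof** Let $K=K_{XX}$ and $H=K(K+\lambda I)^{-1}$. The expected sum of squared errors is at most $|Hf_X-f_X|^2+C\operatorname{Tr}H$.

For the first term, let $P_Q$ be the Taylor polynomial of $f$, of degree $\lceil t\rceil-1$, at any point of $\Omega$ where $\psi_Q\ne0$. Cubes without such a point play no role. Taylor's theorem gives $|f-g_J|\le C2^{-tJ}$ on $\Omega$, and $\|P_Q-P_{Q'}\|_{L^\infty(Q)}\le C2^{-tj}$ at level $j$. The vector $Hf_X$ is the ridge regression fit to noiseless data, so Lemma 7 gives

$$|Hf_X-f_X|^2\le|(g_J-f)_X|^2+\lambda\|g_J\|_k^2\le C\big(n4^{-tJ}+\lambda2^{Jd}4^{(\beta-t)J}\big).$$

For the second term, the levels up to $J$ contribute a matrix of rank $R\le C2^{Jd}$ to $K$, and the rest contribute trace at most $Cn4^{-\beta J}$. By Weyl's inequality, the eigenvalues of $K$ after the first $R$ sum to at most that trace. Hence

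$$\operatorname{Tr}H\le C\big(2^{Jd}+n4^{-\beta J}/\lambda\big).$$

With $2^J\asymp n^{1/(2t+d)}$, all four terms are $O(n^{d/(2t+d)})$. This proves the first claim.

The second claim uses a standard leave-one-out argument (compare Mourtada and Rosasco, 2022). Form $H$ from $n+1$ i.i.d. locations, and let $\mu_{-i}$ be the fit that omits point $i$. Then $\mu_{-i}(x_i)=\sum_{l\ne i}H_{il}y_l/(1-H_{ii})$, so

$$(1-H_{ii})\big(\mu_{-i}(x_i)-f(x_i)\big)=(Hf_X-f_X)_i+\sum_{l\ne i}H_{il}\varepsilon_l.$$

The mean square of the right side is at most that of the error of the full fit at $x_i$. Also, $1-H_{ii}=\lambda[(K+\lambda I)^{-1}]_{ii}\ge\lambda/(K_{ii}+\lambda)\ge c$, because $\lambda=\lambda_0$. Average over $i$ and apply the first claim. ■

## 7 Tree Representation of the Blended Kernel

We now prove part (c). We use tree matrices whose block size varies from node to node, in the probabilistic form of Chou et al. (1994).

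**Lemma 10 (Regression on a Tree)** *Take a rooted tree in which each node has at most two children. Let node $v$ carry a state $u_v=B_vu_{\mathrm{parent}(v)}+w_v\in\mathbb R^{z_v}$, with independent $w_v\sim\mathcal N(0,A_v)$ and no parent term at the root. Suppose the leaves are the distinct locations, and that $F$ at a leaf is a given linear function of its state. Then exact regression takes time $O(N+\sum_vz_v^3)$ and space $O(N+\sum_vz_v^2)$. The kernel matrix has tree rank at most $\max_vz_v$.*

**Proof** Given $u_v=u$, the log likelihood of the targets below $v$ has the form $-\frac12u^\top\Lambda u+g^\top u+\ell$, with $\Lambda\succeq0$. This is immediate at a leaf. Integrating out $w_v$ gives a function of $B_vu_{\mathrm{parent}(v)}$ of the same form, with

$$\Lambda'=(I+\Lambda A_v)^{-1}\Lambda,\qquad g'=(I+\Lambda A_v)^{-1}g,\qquad \ell'=\ell+\tfrac12g^\top A_vg'-\tfrac12\log|I+\Lambda A_v|.$$

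The inverse exists because $\Lambda$ and $A_v$ are positive semi-definite. A parent adds the functions it receives from its children. At the root, $\ell'$ is the log marginal likelihood.

Given its parent's state and all targets, $u_v$ is Gaussian with mean $(I+A_v\Lambda)^{-1}(B_vu_{\mathrm{parent}(v)}+A_vg)$ and covariance $(I+A_v\Lambda)^{-1}A_v$. A pass from root to leaves therefore gives the posterior mean and covariance of every state. Each edge requires a bounded number of matrix operations.

Finally, the values of $F$ below $v$ are a linear function of $u_v$ plus noise independent of the values elsewhere. So the off-diagonal block at $v$ has rank at most $z_v$. ■

For the rest of this section, a *point* is one of the distinct shifted locations $x+s$. Each point is the centre of a cube in $\mathcal D_b$. By (F2), no piece of level $j>b$ is nonzero at two points, and at these levels every point is a grid vertex. So these levels together add independent variables $\zeta_x$ at the points, all with variance

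$$\tau=\Big(2^{-d}4^{-\beta(b+1)}+\frac{4^{-d}4^{-\beta(b+2)}}{1-4^{-\beta}}\Big)\sum_{|\nu|\le p}4^{-|\nu|}.$$

This accounts exactly for the infinite tail of the kernel. It remains to treat levels $0$ to $b$.

**The tree.** Start from the box $[0,2)^d$ and bisect the coordinates in cyclic order, down to depth $d(b+1)\le2q$. Keep the boxes that contain a point. The nodes at depth $d(j+1)$ are cubes of $\mathcal D_j$, and each leaf contains one point. There are at most $N$ nodes at each depth. Put $i(v)=\lfloor\mathrm{depth}(v)/d\rfloor$. The children of $v$ have sides at most $2^{1-i(v)}$, and their faces lie in the grid of spacing $2^{-i(v)}$.

**Soft points.** Call a point *$j$-soft* if one of its coordinates is at distance less than $\delta_j$ from $2^{-j}\mathbb Z$. Call a piece $\pi=(Q,Q')$ *aligned* if $Q\subset Q'$. Let $\bar\psi_\pi$ be the indicator of $Q$ if $\pi$ is aligned, and zero otherwise. If $\pi$ has level $j$, its *soft terminals* are the leaves whose point $x$ is $j$-soft and has $\psi_\pi(x)\ne0$. Then

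$$\psi_\pi(x)=\bar\psi_\pi(x)\quad\text{unless $x$ is a soft terminal of }\pi.\tag{2}$$

Indeed, at a point that is not $j$-soft, $\psi_Q$ and $\psi_{Q'}$ equal the indicators of their cubes. And wherever $\psi_\pi$ vanishes, so does $\bar\psi_\pi$.

A piece is *active* if it has a soft terminal. Its *terminals* are its soft terminals, together with $Q$ if the piece is aligned and $Q$ is a node. Let $S_\pi$ be the smallest connected subtree containing them. By (F2), all terminals lie inside $3Q$.

**The states.** Let $P_v$ be the polynomial $\sum\xi_\pi^\top\phi_Q$, summed over the aligned pieces whose cube $Q$ contains the box $v$. The state $u_v$ consists of:

- the $z$ coefficients of $P_v$;
- the vector $\xi_\pi$, for each active piece with $v\in S_\pi$;
- the variable $\zeta_x$, if $v$ is the leaf containing $x$.

Introduce $\xi_\pi$ at the top node of $S_\pi$ if $\pi$ is active, and at the node $Q$ if $\pi$ is aligned and inactive. Introduce $\zeta_x$ at its leaf. Every variable that is needed is introduced exactly once. The polynomial changes only at a cube $Q$, and the vector needed there is either newly introduced or present in the parent's state. So each state is a linear function of the parent's state and new independent variables.

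By Equations 1 and 2, at the leaf $v$ containing $x$,

$$F(x)=P_v(x)+\sum_{\pi:\ v\text{ is a soft terminal of }\pi}\big(\psi_\pi(x)-\bar\psi_\pi(x)\big)\,\xi_\pi^\top\phi_Q(x)+\zeta_x.\tag{3}$$

Lemma 10 therefore applies, with

$$z_v\le1+z\Big(1+\sum_{j=0}^bc_{vj}\Big),\tag{4}$$

where $c_{vj}$ is the number of active pieces of level $j$ with $v\in S_\pi$.

**Algorithm 1** Exact regression with the blended binary tree kernel.

```
Require: training and test locations, targets y, noise variance λ
Ensure:  predictive means and variances, log marginal likelihood
1: draw a shift s and add it to every location
2: insert the points into the tree
3: for each point x and each level j ≤ b do
4:     if x is j-soft then record x as a soft terminal
           of each piece of level j that is nonzero at x
5: for each active piece π do mark the subtree S_π
6: form A_v and B_v at each node, and Equation 3 at each leaf
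7: return the output of the two passes in Lemma 10
```

The running time rests on two bounds for $c_{vj}$. One uses the area of a cut, and the other uses the thinness of the layers.

**Lemma 11 (Crossings)** *Fix a depth and a level $j\le b$. For nodes $v$ at this depth, let $i=\min(i(v),j)$. Then*

$$c_{vj}\le C2^{(d-1)(j-i)}\qquad\text{and}\qquad\mathbb E\sum_{v\text{ at this depth}}c_{vj}\le C\eta N\,2^{i-\kappa j},$$

*where $C$ depends only on $d$.*

**Proof** Call a point *exposed* if it is $j$-soft and one of its coordinates is within $3\cdot2^{-j}$ of $2^{-i}\mathbb Z$. Let $\pi$ be an active piece of level $j$ with $v\in S_\pi$. We bound the number of such pieces, and show that their soft terminals are all exposed.

If $i(v)>j$, then $v$ lies in a single cube of $\mathcal D_j$. That cube contains a terminal of $\pi$, so it is one of the $3^d$ cubes making up $3Q$. By (F1), $c_{vj}\le6^d$. Here $i=j$, so every $j$-soft point is exposed.

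If $i(v)\le j$, then $v$ is not a terminal. By the minimality of $S_\pi$, some child of $v$ contains one terminal and is disjoint from another. So the closure of $3Q$ meets a face of this child. The two children have at most $4d$ faces, each with sides at most $2^{1-i}$. This leaves at most $C2^{(d-1)(j-i)}$ choices for $Q$, and hence for $\pi$. Every soft terminal of $\pi$ is within $3\cdot2^{-j}$ of that face, so it is exposed.

We turn to the expectation. The number of nodes of $S_\pi$ at one depth is at most the number of terminals, which is at most twice the number of soft terminals. Each point is a soft terminal of at most $4^d$ pieces of level $j$. So $\sum_vc_{vj}$ is at most $2\cdot4^d$ times the number of exposed points.

Modulo 1, the coordinates of a given point are independent and uniform on $2^{-b}(\mathbb Z+\frac12)$. As $\delta_j$ is a power of two, a coordinate is at distance less than $\delta_j$ from a given multiple of $2^{-j}$ with probability at most $2\delta_j$. If one coordinate meets both conditions for exposure, it must be this close to one of at most $7\cdot2^i$ multiples, which has probability at most $14\delta_j2^i$. If two given distinct coordinates meet them, the probability is at most $(2\delta_j2^j)(6\cdot2^{i-j})$. So a point is exposed with probability at most $14d^2\delta_j2^i\le14d^2\eta2^{i-\kappa j}$. ■

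**Proposition 12 (Runtime)** *Theorem 5(c) holds.*

**Proof** In this proof, $C$ depends only on $d$, $\alpha$ and $\beta$. Let $\Delta=\kappa-2(d-1)>0$, and fix a depth. Apply the first bound of Lemma 11 to two factors of $c_{vj}^3$, and the second bound to the remaining factor. Since $2(d-1)\ge1$,

$$\mathbb E\sum_vc_{vj}^3\le C\eta N\,2^{2(d-1)(j-i)+i-\kappa j}\le C\eta N\,2^{-\Delta j}.$$

By Minkowski's inequality,

$$\mathbb E\sum_v\Big(\sum_jc_{vj}\Big)^3\le C\eta N\Big(\sum_{j\ge0}2^{-\Delta j/3}\Big)^3,$$

which is at most $N$ once $\eta_0$ is small enough. There are at most $2q+1$ depths. So Equation 4 gives $\mathbb E\sum_vz_v^3=O(Nqz^3)$ and $\mathbb E\sum_vz_v^2=O(Nqz^2)$, with absolute constants. This accounts for Line 7 of Algorithm 1.

Lines 1 and 2 take time $O(Nq)$, as do all the tests for softness. Consider the pairs consisting of a piece and one of its soft terminals. Their expected number is at most $4^dN\sum_j2d\delta_j2^j\le C\eta N$. For each pair, we look up the piece's $O(q)$-bit name in a trie, walk up the tree, and evaluate the coefficients in Equation 3. This costs at most $Cqz$ per pair, so it costs at most $Nqz$ in expectation once $\eta_0$ is small enough.

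At each of the at most $N(b+1)$ cubes in the tree, expanding $\phi_Q$ in a fixed monomial basis takes time $O(dz^2)$. The rest of Line 6 takes time $O(\sum_vz_v^3)$. ■

This completes the proof of Theorem 5.

Two variants come with it. Multiplying $k^s$ by a $z'$-dimensional kernel amounts to carrying $z'$ independent copies of every state, so part (c) holds for the product with $zz'$ in place of $z$, once the features have been evaluated. Also, the proof uses only the marginal distribution of each shifted point. So the shift can be fixed at any of its possible values if the locations are themselves random, each taking any given value with probability at most $\rho2^{-q}$. The expected time is then $O(\rho Nqz^3)$.

## 8 The Least Possible Tree Rank

Theorem 5(c) needs a gap between $\alpha$ and $\beta$. We show that some gap is needed by every kernel, and that ours uses the gap optimally. The idea is that the data on each side of a cut nearly determine the process along the cut, which forces the two sides to be correlated in many directions.

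Fix an integer $p_0\ge0$, and let $L=8p_0+1$. Take powers of two $\delta$ and $h$ with $L\delta\le h\le1/2$. Let $G=h\mathbb Z^d\cap[0,\frac12]^d$. Let $\Gamma$ be the set of points of $\delta\mathbb Z^d$ on the edges joining neighbours in $G$. The *patch* of $x\in\Gamma$ is $x+\delta\{0,\dots,L-1\}^d$. Let $X_{h,\delta}$ be the union of all patches, so that $|X_{h,\delta}|\le Ch^{1-d}\delta^{-1}$.

**Lemma 13 (Cuts)** *There are $C_1$ and $c_1>0$, depending only on $d$ and $p_0$, with the following property. Suppose that for some $\epsilon>0$ and $M\ge1$:*

1. *$e^\top K_{YY}e\le\epsilon\|e\|_1^2$ whenever $Y$ has diameter at most $L\delta$ and $e$ annihilates the polynomials of degree at most $p_0$;*
2. *$K_{YY}\succeq C_1\epsilon I$ whenever the points of $Y$ are at least $Mh$ apart.*

*Then $K_{XX}$ has tree rank at least $c_1M^{-d}h^{1-d}$ for every finite $X\supseteq X_{h,\delta}$.*

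**Proof** Fix a tree on $X$. The patches of the points of $G$ are disjoint; let $W$ be their union. Descend from the root, always moving to the child containing more of $W$. We reach a node whose set $T$ contains between one third and two thirds of $W$. Let $T'=X\setminus T$.

Call a set *thick* at $x\in\Gamma$ if it contains at least an eighth of the patch of $x$. At every $x$, at least one of $T$ and $T'$ is thick. Each of them is thick on a fraction of $G$ that is at least $(\frac13-\frac18)/\frac78>\frac15$.

Start with the points of $G$ at which $T'$ is not thick, and add points at which $T$ is thick until at least a fifth of $G$ has been taken. This splits $G$ into two parts, each of size at least $|G|/5$, with $T$ thick on the first and $T'$ thick on the second. By the edge-isoperimetric inequality for the grid (Bollobás and Leader, 1991), at least $ch^{1-d}$ edges join the two parts.

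Walk along such an edge from the first part to the second, and let $x$ be the last point at which $T$ is thick. Then $T'$ is thick at a point $x'$ that is either $x$ or the next point. A ball of radius $Mh$ meets $O(M^d)$ edges. So we can greedily select $R\ge cM^{-d}h^{1-d}$ such pairs $(x_i,x_i')$, with the $x_i$ at least $Mh$ apart.

A nonzero polynomial of degree at most $p_0$ vanishes on at most a fraction $p_0/L<1/8$ of a patch (Schwartz, 1980). Hence some linear combination of evaluations on the part of $T$ in the patch of $x_i$ reproduces $P(x_i)$ for all these polynomials. Let $U_i$ be that combination of values of $F$. Define $V_i$ in the same way, using the part of $T'$ in the patch of $x_i'$, again to reproduce $P(x_i)$. Up to translation and scaling there are only finitely many configurations, so the coefficients can be bounded in terms of $d$ and $p_0$.

Let $Z_i=F(x_i)$. By the first hypothesis, $U_i-Z_i$ and $V_i-Z_i$ have variance at most $C_0\epsilon$, with $C_0$ depending only on $d$ and $p_0$. The quadratic form

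$$a\mapsto\operatorname{Var}\big(a^\top(U-Z)\big)+\operatorname{Var}\big(a^\top(V-Z)\big)$$

on $\mathbb R^R$ thus has trace at most $2C_0\epsilon R$. It is therefore at most $4C_0\epsilon\|a\|_2^2$ on a subspace of dimension at least $R/2$. Set $C_1=36C_0$. For nonzero $a$ in that subspace, the second hypothesis shows that the standard deviations of $a^\top(U-Z)$ and $a^\top(V-Z)$ are at most a third of that of $a^\top Z$. Hence

$$\operatorname{Cov}(a^\top U,a^\top V)\ge\big(1-\tfrac23-\tfrac19\big)\operatorname{Var}(a^\top Z)>0.$$

So $\operatorname{Cov}(U,V)$ has rank at least $R/2$. It factors through $K_{TT'}$, whose rank is then at least $R/2$ too. ■

**Theorem 14 (Optimal Tree Rank)** *Let $0<\alpha<\beta$ and*

$$\gamma=\frac{d-1}{d-1+\beta/\alpha}.$$

*(a) There are sets $X_n$ of $n$ dyadic points on which every $\alpha$-regular, $\beta$-nondegenerate kernel has tree rank at least $cn^\gamma$ for $n\ge n_0$. The numbers $c$ and $n_0$ depend on the kernel only through the constants in Definitions 1 and 2.*

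*(b) On any $n$ distinct locations, of any precision $b$, the blended binary tree kernel with a random shift has expected tree rank at most $Cn^\gamma$.*

The sets $X_n$ do not depend on the kernel, so randomizing the kernel cannot evade part (a).

**Proof** (a) Take $p_0=\lfloor\alpha\rfloor$, $h=2^{-l}$ and $\delta=2^{-\lceil\kappa l\rceil}$. For large $l$ we have $L\delta\le h$, and $|X_{h,\delta}|\le C2^{(d-1+\kappa)l}$. Choose the largest $l$ for which this bound is at most $n$, and add dyadic points to obtain $X_n$.

Regularity gives the first hypothesis of Lemma 13 with $\epsilon=Ch^{2\beta}$. Nondegeneracy gives $K_{YY}\succeq c(Mh)^{2\beta}I$ when $Mh\le1$, so the second hypothesis holds for a large enough constant $M$ and all large $n$. The tree rank is then at least $ch^{1-d}\ge c'n^\gamma$.

(b) By Lemma 10 and Equation 4, it suffices to bound $\mathbb E\max_v\sum_jc_{vj}$. Choose $J$ with $2^J\asymp n^{1/(d-1+\kappa)}$, and apply Lemma 11 to three ranges of $j$.

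The levels with $i(v)\le j\le i(v)+J$ contribute at most $C2^{(d-1)J}\le Cn^\gamma$ at every node.

For the levels with $j>i(v)+J$, replace the maximum over nodes by a sum. Each value of $i(v)$ occurs at no more than $d$ depths, so the expectation is at most

$$Cn\sum_{i\ge0}\sum_{j>i+J}2^{i-\kappa j}\le Cn2^{-\kappa J}\le Cn^\gamma.$$

For $j<i(v)$, the count $c_{vj}$ is bounded, and it vanishes unless some point is $j$-soft. In expectation these levels contribute at most $C\sum_j\min(1,n2^{-(\kappa-1)j})=O(\log(2n))$. ■

Observe that $\gamma<1/3$ exactly when $\beta>2(d-1)\alpha$. If $\alpha<\beta<2(d-1)\alpha$, every tree representation on $X_n$ has a block so large that a single cubic-time matrix operation on it takes superlinear time. So, apart from the case of equality, the threshold in Theorem 5(c) cannot be improved by tree algorithms that use standard dense linear algebra at the nodes. We make no claim about algorithms of other kinds.

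## 9 Doing Without the Shift

Suppose we drop Definition 2 and ask only for smoothness and universality. Then one kernel can serve all sets of real locations, including those chosen by an adversary who knows the kernel.

**Theorem 15 (Arbitrarily Slow Growth)** *Let $r\ge1$ be an integer, and let $g(n)\to\infty$. There is a universal kernel on $[0,1]^d$, with $r$ times continuously differentiable sample paths, whose tree rank on every set of $n$ points is at most $\max\{(6r+9)^d,\,g(n)\}$. No continuous universal kernel on $[0,1]^d$ has bounded tree rank.*

**Proof** We begin with the last claim. Use Lemma 13 with $p_0=0$ and $M=1$. For fixed $h$, compactness bounds the eigenvalues of $K_{YY}$ away from zero over all sets whose points are at least $h$ apart. Choose $\epsilon$ to satisfy the second hypothesis, and then choose $\delta$ by uniform continuity to satisfy the first. The tree rank is at least $c_1h^{1-d}$, and $h$ is arbitrary.

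*Construction.* Let $\chi(t)=\theta(2t+1)-\theta(2t-1)$, with $\theta$ as in Section 5 for this $r$. It vanishes outside $(-1,1)$, and its integer translates sum to 1. Between consecutive integers, it is a polynomial of degree less than $D=2r+2$.

We build finite soft decision trees $\mathcal T_1,\mathcal T_2,\dots$, each of depth $d$. List their internal nodes as $v_1,v_2,\dots$, ordered first by tree, then by depth, then from left to right. Node $v_l$ has children numbered $a=0,\dots,N_l$. If it has depth $t-1$, the edge to child $a$ carries the *gate* $\chi(N_lx_t-a)$. Set $N_0=1$ and $N_l=M_lN_{l-1}$, where the integers $2\le M_1<M_2<\cdots$ are chosen in turn so that

$$g(n)\ge\big(D(N_{l-1}+2)+3\big)^d\quad\text{for all }n>M_l/4.\tag{5}$$

Each leaf $U$ defines a feature $\psi_U$, the product of the $d$ gates above it. Let

$$k(x,x')=\sum_iw_i^2\sum_{U\in\mathcal T_i}\psi_U(x)\psi_U(x'),$$

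with $w_i>0$ so small that $\sum_iw_i\sum_{U\in\mathcal T_i}\|\psi_U\|_{C^r}<\infty$. The Gaussian series then converges almost surely in $C^r$. The features of $\mathcal T_i$ form a partition of unity on $[0,1]^d$, and their supports shrink to zero diameter as $i\to\infty$. So $k$ is universal.

Order the features by tree, then from left to right. We use one property of this order. If $V\le U$, then at each depth, either the ancestor of $V$ is listed earlier than that of $U$, or the ancestors coincide and $V$ passes through a child numbered no higher than $U$ does.

*A tree on the data.* Fix $n$ distinct points. Only finitely many features are nonzero at two or more of them. Start with singleton classes, and process these features from last to first. When processing $U$, merge, two at a time, all classes on which $\psi_U$ is not zero. At the end, merge the remaining classes in any order. The merges define a binary tree. Its leaves have off-diagonal rank at most 1, and the nodes created at the end have off-diagonal rank 0.

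Consider a node created while processing $U$, and let $Y$ be the class that results from this step. Any two points of $Y$ are joined by a chain of fewer than $n$ steps, in which consecutive points share a feature $V\ge U$. Only features $V\le U$ can be nonzero both inside and outside the node. So its off-diagonal rank is at most $\prod_{t=1}^d\rho_t$, where $\rho_t$ is the dimension of the span, on $Y$, of the gates in coordinate $t$ belonging to features $V\le U$.

*Bounding $\rho_t$.* Let $l^*$ be the number of indices with $M_l<4n$. Put $N^*=N_{l^*-1}$, or $N^*=1$ if $l^*=0$. Let $v_l$ be the ancestor of $U$ that splits coordinate $t$, and let $U$ pass through its child $a$. The gates counted by $\rho_t$ come either from earlier nodes, or from children $a'\le a$ of $v_l$.

If $l<l^*$, all these gates are piecewise polynomials on the grid of spacing $1/N^*$, so $\rho_t\le DN^*$.

Now let $l\ge l^*$, and consider the gates from earlier nodes. If $l=l^*$, they again span at most $DN^*$ dimensions. If $l>l^*$, note that every feature $V\ge U$ has width at most $2/N_l$ in coordinate $t$. So $Y$ has width less than $2n/N_l\le1/(2N_{l-1})$ in that coordinate, and it lies within two cells of the grid of spacing $1/N_{l-1}$. The earlier gates then span at most $2D$ dimensions.

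It remains to count the gates of $v_l$ itself when $l\ge l^*$. From any $x\in Y$, follow a chain to a point where $\psi_U\ne0$. Stop at the first point where some feature $V\ge U$ descending from $v_l$ is nonzero. Coordinate $t$ of that point exceeds $(a-1)/N_l$. All preceding steps use features whose ancestor at this depth comes after $v_l$, so together they move coordinate $t$ by less than $2n/N_{l+1}\le1/(2N_l)$. Hence $N_lx_t>a-3/2$ throughout $Y$. Among the children $a'\le a$, only $a-2$, $a-1$ and $a$ can have gates that are nonzero on $Y$.

In all cases, $\rho_t\le D(N^*+2)+3$. The product of these bounds is $(6r+9)^d$ if $l^*=0$. Otherwise $n>M_{l^*}/4$, and the product is at most $g(n)$ by Equation 5. ■

## 10 Conclusion

Exact linear-time GP regression does not require a one-dimensional domain, a finite-dimensional kernel, or discontinuous sample paths. A binary tree kernel whose cells are blended over thin layers is smooth, universal and minimax optimal, and its tree rank is as small as its smoothness and nondegeneracy allow.

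These results are theoretical, and we have run no experiments. The kernel is not stationary and its transitions are steep. Our proof takes $\eta_0$ exponentially small in $d$, which makes the constant in Definition 1 large. We have counted exact arithmetic operations and have not studied rounding error. Theorem 15 is a structural result, and its resolutions $N_l$ grow far too quickly for practical use.

## References

N. Aronszajn. Theory of reproducing kernels. *Transactions of the American Mathematical Society*, 68, 1950.

S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45, 1998.

B. Bollobás and I. Leader. Edge-isoperimetric inequalities in the grid. *Combinatorica*, 11, 1991.

Y. Cao, J. Liu, T. Yu, and H. Yong. Adaptive multi-resolution Gaussian processes: Scalable exact inference with naturally data-sparse covariance matrices. arXiv:2609.30348, 2026.

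H. Chen, L. Ding, and R. Tuo. Kernel packet: An exact and scalable algorithm for Gaussian process regression with Matérn correlations. *Journal of Machine Learning Research*, 23, 2022.

J. Chen and M. L. Stein. Linear-cost covariance functions for Gaussian random fields. *Journal of the American Statistical Association*, 118, 2023.

K. C. Chou, A. S. Willsky, and A. Benveniste. Multiscale recursive estimation, data fusion, and regularization. *IEEE Transactions on Automatic Control*, 39, 1994.

M. K. Cohen and M. A. Osborne. A linear-time, infinite-dimensional extension of any finite-dimensional kernel. Manuscript, n.d.

M. K. Cohen, S. Daulton, and M. A. Osborne. Log-linear-time Gaussian processes using binary tree kernels. *Advances in Neural Information Processing Systems*, 35, 2022.

J. Hartikainen and S. Särkkä. Kalman filtering and smoothing solutions to temporal Gaussian process regression models. *IEEE International Workshop on Machine Learning for Signal Processing*, 2010.

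D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32, 1985.

W. W. Irving, P. W. Fieguth, and A. S. Willsky. An overlapping tree approach to multiscale stochastic modeling and estimation. *IEEE Transactions on Image Processing*, 6, 1997.

M. Katzfuss. A multi-resolution approximation for massive spatial datasets. *Journal of the American Statistical Association*, 112, 2017.

M. Katzfuss and W. Gong. A class of multi-resolution approximations for large spatial datasets. *Statistica Sinica*, 30, 2020.

A. R. Linero and Y. Yang. Bayesian regression tree ensembles that adapt to smoothness and sparsity. *Journal of the Royal Statistical Society B*, 80, 2018.

R. J. Lipton, D. J. Rose, and R. E. Tarjan. Generalized nested dissection. *SIAM Journal on Numerical Analysis*, 16, 1979.

M. R. Luettgen, W. C. Karl, A. S. Willsky, and R. R. Tenney. Multiscale representations of Markov random fields. *IEEE Transactions on Signal Processing*, 41, 1993.

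J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 360, 2022.

S. Oum and P. Seymour. Approximating clique-width and branch-width. *Journal of Combinatorial Theory B*, 96, 2006.

C. Park and D. Apley. Patchwork kriging for large-scale Gaussian process regression. *Journal of Machine Learning Research*, 19, 2018.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *Advances in Neural Information Processing Systems*, 20, 2007.

F. Schäfer, T. J. Sullivan, and H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Modeling and Simulation*, 19, 2021.

J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27, 1980.

N. L. D. Sintiari and N. Trotignon. (Theta, triangle)-free and (even hole, $K_4$)-free graphs. Part 1: Layered wheels. *Journal of Graph Theory*, 97, 2021.

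I. Steinwart. On the influence of the kernel on the consistency of support vector machines. *Journal of Machine Learning Research*, 2, 2001.

C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.

A. van der Vaart and H. van Zanten. Information rates of nonparametric Gaussian process methods. *Journal of Machine Learning Research*, 12, 2011.

H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
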